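# Iterated Outlier Detection without Scale Contraction: An Arcsine Law and the Worst-Case Gauge for Unimodal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robustified Least Squares and the Impulse Indicator Saturation delete observations with large residuals, re-estimate, and repeat. Jiao (2015) proved that the iterates are tight when two contraction coefficients, one for the regression parameter and one for the scale, are below one. This paper finds what happens when the scale coefficient is not. We consider time series regressions with no outliers and standard conditions on the regressors. The errors have a known, continuous, positive, symmetric and unimodal density with four moments. The cut-off is fixed at a point where the density is below its peak, and the Impulse Indicator Saturation splits the sample in halves.

The regression estimator stays tight. The scale estimator is tight if and only if its coefficient is below one. After many more than $n^{1/2}$ steps, the scale estimator and the sample gauge converge in distribution to Brownian first passage functionals. For a nominal gauge $\gamma$, the supremum of the limiting expected gauge over these densities is $(1+\gamma)/2$. If the scale coefficient never exceeds one, an arcsine law applies and the supremum is $\gamma+\kappa(1-\gamma)$, with an explicit $\kappa\approx0.1012$. A run of $\mu\log n$ steps is consistent for all these densities and cut-offs if and only if $\mu\le1/\log(9/4)$.

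**Keywords:** Iterated 1-step Huber-skip M-estimator, Robustified Least Squares, Impulse Indicator Saturation, tightness, gauge, arcsine law, unimodality.

## 1 Introduction

A common treatment of outliers is to delete the observations whose standardised residuals exceed a cut-off and to run least squares again. Repeating this gives the iterated 1-step Huber-skip M-estimator. It is called the Robustified Least Squares when started from the full sample. It is called the Impulse Indicator Saturation when started from a split sample, see Hendry, Johansen and Santos (2008). The cut-off is chosen to control the gauge, the expected share of observations deleted from a sample with no outliers, see Hendry and Santos (2010).

Johansen and Nielsen (2009) expanded one step of the algorithm. Johansen and Nielsen (2013) proved tightness and a fixed point theorem for the iteration, and Johansen and Nielsen (2016) analysed the gauge. Jiao (2015) made tightness uniform in the cut-off, see also Jiao and Nielsen (2017). These analyses of the iteration rest on a contraction property, which is Assumption 3.1(*id*) in Jiao (2015). It holds for normal and $t$ densities. Jiao (2026, Remark 3.2) states that for symmetric densities it follows from a monotonicity condition on the tails.

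The purpose of this paper is to determine how far the contraction assumption can be relaxed. Our examples show that it does not follow from tail conditions, even for smooth unimodal densities. We work throughout with correctly specified, symmetric and unimodal errors, under the conditions in §3.1.

First, we show that scale contraction is necessary and sufficient for tightness of the scale estimator, and is not needed for the regression estimator. We then find the limit law of the algorithm whether or not it contracts. This gives an exact criterion for consistency. On an interval of cut-offs where the scale coefficient equals one, the algorithm follows a Brownian path to a zero, and Lévy's arcsine law appears.

Second, we find the worst case for the gauge. Take a nominal gauge of 1%. Under strict contraction the limiting gauge is 1%. If the strict inequality is replaced by a weak one, its supremum is about 11.0%. With no contraction condition the supremum is 50.5%. There are smooth densities for which a fair coin decides whether almost all or almost none of a clean sample is deleted.

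Third, we find the largest multiple of $\log n$ steps that is consistent for every density in the class.

Some related ideas should be credited. Dollinger and Staudte (1991) studied the convergence of reweighted least squares through influence functions. Freedman and Diaconis (1982) showed that redescending location estimators can be inconsistent under symmetric errors. Their densities are multimodal, whereas ours are unimodal and the failure comes from the scale. Dwivedi et al. (2020) studied the slow behaviour of the EM iteration when its contraction coefficient is one. Our empirical process argument is of the type in Koul and Ossiander (1994) and Jiao (2015).

The model and algorithms are in §2. The tightness and limit results are in §3, the gauge is treated in §4, and the number of iterations in §5. An auxiliary empirical process result is stated in §6, and §7 concludes. The appendices §A and §B contain inequalities and examples, and §C and §D contain the proofs.

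## 2 Model and outlier detection algorithms

### 2.1 Model

The data satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n.$$
For a filtration $(\mathcal F_i)$, the regressor $x_i$ is $\mathcal F_{i-1}$-measurable. The error $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, and $\varepsilon_i/\sigma$ has a known density $f$. For $0<t\le\infty$ define
$$\psi_t=\int_{-t}^t f(y)dy,\quad \tau_t=\int_{-t}^t y^2f(y)dy,\quad \varsigma_t^2=\frac{\tau_t}{\psi_t},\quad V(t)=\int_{-t}^t(y^2-\varsigma_t^2)^2f(y)dy.$$
For finite $t$ define
$$h(t)=\frac{\varsigma_t}{t},\qquad \rho_\beta(t)=\frac{2tf(t)}{\psi_t},\qquad \rho_\sigma(t)=\frac{t(t^2-\varsigma_t^2)f(t)}{\tau_t}.$$
Assumption 3.1(*id*) of Jiao (2015) requires the contraction coefficients $\rho_\beta$ and $\rho_\sigma$ to be uniformly below one on each interval $[c_0,\infty)$. For continuous symmetric $f$, differentiation gives
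$$\rho_\sigma(t)=1+\frac{th'(t)}{h(t)},\qquad V'(t)=2f(t)(t^2-\varsigma_t^2)^2.\tag{2.1}$$

### 2.2 Two algorithms

Fix a cut-off $c>0$. Given indicators $v_i$, the updated estimators are
$$\widehat\beta=\Big(\sum_i x_ix_i'v_i\Big)^{-1}\sum_i x_iy_iv_i,\qquad \widehat\sigma^2=\frac{\sum_i(y_i-x_i'\widehat\beta)^2v_i}{\varsigma_c^2\sum_i v_i}.\tag{2.2}$$
For $m\ge0$, the pair $\widehat\beta_c^{(m+1)},\widehat\sigma_c^{(m+1)}$ is computed from (2.2) with
$$v_i^{(m)}=1(|y_i-x_i'\widehat\beta_c^{(m)}|\le c\,\widehat\sigma_c^{(m)}).$$
The sample gauge is $\widehat\gamma_c^{(m)}=n^{-1}\sum_i(1-v_i^{(m)})$. The two algorithms differ only in their start.

**Algorithm 2.1. Robustified Least Squares.** *Take $\widehat\beta_c^{(0)},\widehat\sigma_c^{(0)}$ to be the full sample least squares estimators.*

**Algorithm 2.2. Impulse Indicator Saturation.** *Split the sample into sets $\mathcal I_1,\mathcal I_2$ and compute least squares estimators $\widehat\beta_j,\widehat\sigma_j$ on each. For $i$ outside $\mathcal I_j$ put $v_i=1(|y_i-x_i'\widehat\beta_j|\le c\widehat\sigma_j)$. Obtain $\widehat\beta_c^{(0)},\widehat\sigma_c^{(0)}$ from (2.2).*

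## 3 Iterated 1-step M-estimators without contraction

### 3.1 Assumptions

Let $N$ be a non-random invertible normalisation matrix. Put $x_{in}=N'x_i$ and $\Sigma_n=\sum_i x_{in}x_{in}'$.

**Assumption 3.1.** *Suppose*

*(i) $f$ is continuous, positive, symmetric and non-increasing on $[0,\infty)$, with variance one and a finite fourth moment;*

*(ii) $\Sigma_n$ and $\Sigma_n^{-1}$ are $\mathrm O_p(1)$, and $\max_i|x_{in}|=\mathrm O_p(n^{-\epsilon})$ for some $0<\epsilon\le1/2$;*

*(iii) for Algorithm 2.2, the split is non-random, $|\mathcal I_1|/n\to1/2$, and $(\sum_{i\in\mathcal I_j}x_{in}x_{in}')^{-1}=\mathrm O_p(1)$ for $j=1,2$.*

Condition (ii) follows from Assumption 3.1(*iib, iid*) of Jiao (2015), so stationary, trending and random walk regressors are allowed. We consider cut-offs with $f(c)<f(0)$. This is no restriction when the mode is unique, and it gives $\rho_\beta(c)<1$. Nothing is assumed about $\rho_\sigma$. All results hold for both algorithms, and all iterates are well defined with probability tending to one.

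### 3.2 A necessary and sufficient condition for tightness

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Let $0<c_0\le c_1<\infty$ with $f(c_0)<f(0)$. Then*
$$\sup_{m\ge0}\ \sup_{c_0\le c\le c_1}|N^{-1}(\widehat\beta_c^{(m)}-\beta)|=\mathrm O_p(1).$$
*Moreover, $\sup_{m\ge0}\sup_{c_0\le c\le c_1}n^{1/2}|\widehat\sigma_c^{(m)}-\sigma|=\mathrm O_p(1)$ if and only if $\rho_\sigma<1$ on $[c_0,c_1]$.*

### 3.3 A new limit result

The effective cut-off at step $m$ is $t_m=c\widehat\sigma_c^{(m)}/\sigma$. In the population, one step maps $t$ to $t\,h(t)/h(c)$. It therefore rises where $h(t)>h(c)$ and falls where $h(t)<h(c)$. Where $h(t)=h(c)$, sampling noise decides.

Let $W$ be a standard Brownian motion. Say that $t$ *pushes up* if $h(t)>h(c)$, or if $h(t)=h(c)$ and $W\{V(t)\}>0$. Say that $t$ *pushes down* if $h(t)<h(c)$, or if $h(t)=h(c)$ and $W\{V(t)\}<0$. Define
$$c^+=\inf\{t>c:t\text{ pushes down}\},\qquad c^-=\sup\{t<c:t\text{ pushes up}\},$$
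$$\xi=\tau_c^{-1}W\{V(c)\}+\{\rho_\sigma(c)-1\}W\{V(\infty)\}.$$
Since $0<V(c)<V(\infty)$, the variable $\xi$ is a non-degenerate centred normal. Put $c^*=c^+$ if $\xi>0$ and $c^*=c^-$ if $\xi<0$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $f(c)<f(0)$ and $m_n/n^{1/2}\to\infty$. Then*
$$(\widehat\sigma_c^{(m_n)},\ \widehat\gamma_c^{(m_n)})\xrightarrow{D}(\sigma c^*/c,\ 1-\psi_{c^*}),\qquad \sup_{m\ge m_n}|\widehat\sigma_c^{(m)}-\widehat\sigma_c^{(m_n)}|=\mathrm o_p(1).$$
*If also $\Sigma_n\to\Sigma$ in probability, with $\Sigma$ non-random, then jointly*
$$N^{-1}(\widehat\beta_c^{(m_n)}-\beta)\xrightarrow{D}\frac{\sigma\,\tau_{c^*}^{1/2}}{\psi_{c^*}-2c^*f(c^*)}\,\Sigma^{-1/2}Z,$$
*where $Z$ is a standard normal vector independent of $W$.*

If $\rho_\sigma(c)<1$ then $c^*=c$, which is the case in Johansen and Nielsen (2013). In general the algorithm goes wrong with limiting probability $0$, $1/2$ or $1$.

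**Corollary 3.3.** *Under the conditions of Theorem 3.2, $\mathrm P(c^*>c)=0$ if $h(t)<h(c)$ for points $t>c$ arbitrarily close to $c$, and $\mathrm P(c^*>c)=1/2$ otherwise. Likewise, $\mathrm P(c^*<c)=0$ if $h(t)>h(c)$ for points $t<c$ arbitrarily close to $c$, and $\mathrm P(c^*<c)=1/2$ otherwise. The estimator $\widehat\sigma_c^{(m_n)}$ is consistent if and only if both probabilities vanish.*

As an illustration, let the errors follow $0.9\,\mathrm N(0,1)+0.1\,\mathrm N(0,30^2)$, with the cut-off at 21 in these units. The nominal gauge is 4.8% and $\rho_\sigma\approx1.18$. So the algorithm is inconsistent although it uses the true density. Solving $h(t)=h(c)$ numerically gives a limiting gauge of about 0.5% or 7.4%, each with probability $1/2$.

Next consider the weak inequality $\rho_\sigma\le1$. By (2.1) it says that $h$ is non-increasing, so $\{t:h(t)=h(c)\}$ is an interval $[\underline c,\overline c]$. Let $A$ have the arcsine density $\pi^{-1}\{x(1-x)\}^{-1/2}$ on $(0,1)$.

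**Corollary 3.4.** *Under the conditions of Theorem 3.2, suppose $\rho_\sigma(t)\le1$ for all $t$. Then $V(c^*)$ is distributed as an equal mixture of*
$$\max\{V(\underline c),\,AV(c)\}\qquad\text{and}\qquad\min\{V(\overline c),\,V(c)/A\}.$$
*If $\underline c<c<\overline c$, then $\widehat\sigma_c^{(m_n)}$ is inconsistent when $m_n/n^{1/2}\to\infty$ and consistent when $m_n/n^{1/2}\to0$.*

Smooth densities with $\underline c<\overline c$ are constructed in §B.

## 4 The gauge in the worst case

### 4.1 Background

The nominal gauge is $\gamma=1-\psi_c$. Put $\gamma^*=1-\psi_{c^*}$. The sample gauge is bounded, so Theorem 3.2 gives $\mathrm E\widehat\gamma_c^{(m_n)}\to\mathrm E\gamma^*$. Under strict contraction $\gamma^*=\gamma$.

Call a density *regular* if it satisfies Assumption 3.1(i), is infinitely differentiable, and is proportional to $|t|^{-\nu}$ for large $|t|$. In the next two theorems $\nu$ can be taken as large as we please. The densities then satisfy Assumption 3.1(*ia, ib, ic*) of Jiao (2015), so the contraction condition is the only density condition there that fails.

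### 4.2 New sharp bounds

**Theorem 4.1.** *Fix $0<\gamma<1$. Consider all pairs $(f,c)$ such that $f$ satisfies Assumption 3.1(i), $f(c)<f(0)$ and $1-\psi_c=\gamma$.*

*(a) Over all these pairs, $\sup\mathrm E\gamma^*=(1+\gamma)/2$.*

*(b) Over the pairs with $\rho_\sigma(t)\le1$ for all $t$,*
$$\sup\mathrm E\gamma^*=\gamma+\kappa(1-\gamma),\qquad \kappa=\frac12\Big\{1-\frac{\Gamma(7/10)}{\pi^{1/2}\,\Gamma(6/5)}\Big\}\approx0.1012.$$

*Both suprema are unchanged if $f$ must be regular.*

The failure need not be confined to a special cut-off.

**Theorem 4.2.** *For each $0<\omega<1/2$ there is a regular density with the following property. Every cut-off with nominal gauge in $[\omega,1-\omega]$ has $f(c)<f(0)$ and*
$$\mathrm P(\gamma^*<\omega)=\mathrm P(\gamma^*>1-\omega)=1/2.$$

## 5 The number of iterations

Without contraction, consistency can be kept by stopping early.

**Theorem 5.1.** *Suppose Assumption 3.1 holds and $f(c)<f(0)$. Let $m_n=\lfloor\mu\log n\rfloor$ with $\mu>0$.*

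*(a) If $2\mu\log\rho_\sigma(c)<1$, then $\max_{m\le m_n}|\widehat\sigma_c^{(m)}-\sigma|=\mathrm o_p(1)$.*

*(b) If $2\mu\log\rho_\sigma(c)>1$, then $\mathrm P(|\widehat\sigma_c^{(m_n)}-\sigma|\ge\delta)\to1$ for some $\delta>0$.*

*(c) The estimator $\widehat\sigma_c^{(m_n)}$ is consistent for all such $f$ and $c$ if and only if $\mu\le1/\log(9/4)$.*

## 6 Auxiliary weighted and marked empirical process

From now on set $\sigma=1$, by equivariance. Let $v_i(b,t)=1(|\varepsilon_i-x_{in}'b|\le t)$. Let the weight $g_{in}$ be $n^{-1/2}$, a coordinate of $x_{in}$, or an entry of $n^\epsilon x_{in}x_{in}'$. It may also be multiplied by the indicator of a non-random set of indices. For $q=0,1,2$ define
$$M_n(b,t)=\sum_i g_{in}\big[\varepsilon_i^qv_i(b,t)-\mathrm E_{i-1}\{\varepsilon_i^qv_i(b,t)\}\big].$$

**Theorem 6.1.** *Suppose Assumption 3.1(i, ii) holds. Fix $0<\ell<u<\infty$ and $B>0$. Then*
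$$\sup_{|b|\le B}\ \sup_{\ell\le t\le u}|M_n(b,t)-M_n(0,t)|=\mathrm o_p(1),$$
*and $M_n(0,\cdot)$ is bounded in probability and asymptotically equicontinuous on $[\ell,u]$.*

This is a variant of known results, see Jiao (2015, Theorem 5.1). A proof is included because we assume less smoothness and fewer moments.

## 7 Conclusion

For the unimodal errors considered here, the scale contraction condition cannot be removed from the tightness theorem, and it cannot be weakened to a non-strict inequality. Theorem 4.1 gives the exact cost of each relaxation for the gauge. The regression estimator keeps its rate, and a logarithmic cap on the number of steps keeps the scale estimator consistent.

We have not treated densities that are flat on $[-c,c]$ or multimodal, where the regression step may also fail to contract. Our cut-offs are fixed, so the examples do not bear on the Poisson approximations of Jiao (2015), in which the cut-off diverges.

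## A Some inequalities

We use the following form of the inequality of Freedman (1975). If martingale differences satisfy $|z_i|\le K$ and $\sum_i\mathrm E_{i-1}z_i^2\le v$, then for $x>0$
$$\mathrm P\Big\{\Big|\sum_i z_i\Big|>(2vx)^{1/2}+2Kx\Big\}\le2e^{-x}.\tag{A.1}$$

**Lemma A.1.** *Suppose Assumption 3.1(i) holds.*

*(a) We have $h(t)^2\le1/3$ and $\rho_\beta(t)\le1$. Each inequality is strict if and only if $f(t)<f(0)$. Also $h(0+)^2=1/3$ and $h(\infty)=0$.*

*(b) We have $0<\rho_\sigma(t)<3/2$.*

*(c) The function $V(t)/\psi_t^5$ is non-decreasing.*

**Proof.** Given $|\varepsilon_i|\le t$, the variable $|\varepsilon_i|/t$ has a non-increasing density on $[0,1]$. By Khinchine's representation it is distributed as $US$, where $U$ is uniform on $[0,1]$ and independent of $S\in(0,1]$. Here $S=1$ almost surely if and only if $f(t)=f(0)$. Thus $h^2=\mathrm ES^2/3$. The rest of (a) is immediate from continuity, monotonicity and the finite variance.

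For (b), use $\rho_\sigma=t^3f(t)/\tau_t-\rho_\beta/2$ and $\tau_t\ge2t^3f(t)/3$.

For (c), note that $\mathrm E(US)^4\le\mathrm ES^2/5=3h^2/5$. Hence
$$\frac{V(t)}{\psi_tt^4}\le\frac{3h^2}5-h^4=\frac{(1-h^2)^2-(1-2h^2)(1-3h^2)}5\le\frac{(1-h^2)^2}5.$$
By (2.1) this gives $V'/V\ge10f(t)/\psi_t=5\psi_t'/\psi_t$. ∎

**Lemma A.2.** *Suppose Assumption 3.1(i) holds and $f(c)<f(0)$. Almost surely, every point of $(c,c^+)$ pushes up and every point of $(c^-,c)$ pushes down.*

**Proof.** The set $\mathcal A=\{V(t):h(t)=h(c)\}$ is a compact subset of $(0,\infty)$ by Lemma A.1(a). For the first claim we must exclude zeros of $W$ in $\mathcal A\cap(V(c),V(c^+))$.

For rational $r>V(c)$, consider the stopping time $\theta=\inf\{s\in\mathcal A:s\ge r,\ W(s)=0\}$. Only countably many points of $\mathcal A$ are isolated from the right, and almost surely $W$ vanishes at none of them. So on $\{\theta<\infty\}$ there are points $s_k\in\mathcal A$ decreasing strictly to $\theta$, which can be chosen as functions of $\theta$.

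By the strong Markov property, the conditional probability that $W(s_k)<0$ infinitely often is at least $1/2$. By Blumenthal's zero-one law it is one. Hence $V(c^+)\le\theta$ almost surely, for all rational $r>V(c)$. This proves the first claim. The second follows by applying the same argument to the Brownian motion $-sW(1/s)$. ∎

**Lemma A.3.** *Let $T_n$ be non-decreasing on $[\ell,u]$ and put $\Delta_n(t)=n^{1/2}\{T_n(t)-t\}$. Suppose $t_m\in[\ell,u]$ and $n^{1/2}|t_{m+1}-T_n(t_m)|\le r$ for all $m$.*

*(a) If $\Delta_n(s)\ge r$ and $t_m\ge s$, then all later iterates are at least $s$. If $\Delta_n(s)\le-r$ and $t_m\le s$, then all later iterates are at most $s$.*

*(b) If $t_0\le s$ and $\Delta_n\ge r+\delta$ on $[t_0,s]$ for some $\delta>0$, then $t_m\ge s$ for all $m\ge un^{1/2}/\delta$. The mirror image statement also holds.*

**Proof.** In (a), $t_{m+1}\ge T_n(s)-rn^{-1/2}\ge s$, and the other case is symmetric. In (b), each step from $[t_0,s]$ gains at least $\delta n^{-1/2}$, and (a) applies once $s$ is reached. ∎

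## B Two families of densities

Multiplying a function by a constant does not change its $h$, $\rho_\beta$ or $\rho_\sigma$. Rescaling its argument only relabels the cut-offs. We therefore ignore both normalisations and specify even functions on $t>0$.

*1. A base shape.* Fix $0<a\le1$ and $0<\gamma'<1$. Let
$$g(t)=\min(t^{a-1},\ t^{-1},\ R^{\nu-1}t^{-\nu}),\qquad R\ge1,\ \nu>5.$$
Its mass is $1/a$ on $(0,1]$ and $\log R+1/(\nu-1)$ beyond. For any sufficiently large $\nu$ we can choose $R$ so that the share of mass beyond 1 is $\gamma'$.

On $(0,1]$ we have $\psi_t\propto t^a$, $V(t)\propto t^{a+4}$ and $h^2=a/(a+2)$. On $[1,\infty)$ the function $h$ is strictly decreasing. Indeed, $h(t)^2$ is the second moment of the density proportional to $g(ty)$ on $0<y<1$. Since $\log g(e^s)$ is concave, the likelihood ratio $g(t'y)/g(ty)$ is non-increasing in $y$ for $t'>t$. It is not constant when $t'>1$.

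*2. Smoothing.* Let $k$ be a smooth log-concave probability density supported on $[-\eta,\eta]$. Define
$$\mathcal Sg(t)=\int g(te^{-s})k(s)ds.$$
This is smooth on $t>0$. The operator $\mathcal S$ preserves monotonicity, constancy near zero and a power tail.

*3. A formula.* Suppose that on some interval $\int_0^tf=t+p$ and $\int_0^ty^2f=(t^3+q)/3$. Then by (2.1)
$$\rho_\sigma(t)-1=\frac12\Big(\frac p{t+p}-\frac{3q}{t^3+q}\Big),\quad\text{which has the sign of }\ pt^3-q(3t+2p).\tag{B.1}$$

*4. The unstable family.* Take $a=1$. Let $\chi$ be smooth, even, non-increasing on $[0,\infty)$ and zero beyond 1, with $\int_0^1\chi=1$. For $p>0$ and small $\delta>0$ put
$$f_U(t)=\mathcal Sg(t)+(p/\delta)\chi(t/\delta).$$
This is regular. On $[\delta,e^{-\eta}]$ we have $f_U(t)<f_U(0)$, and (B.1) applies with $q=3p\delta^2\int_0^1y^2\chi\le p\delta^2$.

If $p=\delta$, then $pt^3-q(3t+2p)\ge\delta(t-2\delta)(t+\delta)^2$, so
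$$\rho_\sigma>1\quad\text{on }(2\delta,e^{-\eta}].\tag{B.2}$$
If instead $p$ and $t<e^{-\eta}$ are fixed and $\delta\to0$, then $\rho_\sigma(t)\to1+p/\{2(t+p)\}$. Taking $p$ large shows that the bound $3/2$ in Lemma A.1(b) is sharp.

*5. The critical family.* Take $a<1$. Put $r=(1+2/a)^{1/2}$ and $p=r(1-a)/a$, so that $r^3-3r=2p$. For small $\delta>0$ define
$$g_\delta(t)=\begin{cases}(1+p)\delta^{a-1},&0<t\le\delta/r,\\ \delta^{a-1},&\delta/r<t\le\delta,\\ g(t),&t>\delta.\end{cases}$$
The identities $r+p=r/a$ and $(r^3+p)/3=r^3/(a+2)$ show that $g_\delta$ and $g$ have the same mass and second moment on $(0,\delta]$. So they have the same $h$ on $[\delta,\infty)$.

On $(0,\delta/r]$ the function $h$ for $g_\delta$ is constant. On $[\delta/r,\delta]$ it decreases: in units of $\delta/r$, formula (B.1) applies with $q=p$, and $t^3-3t<2p$ for $1\le t<r$. Hence $h$ is non-increasing everywhere.

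Put $f_C=\mathcal Sg_\delta$, which is regular. We check that its $h$ is still non-increasing. For any $f$, the function $w(t)=\int_0^t(t^2-y^2)f(y)dy$ satisfies
$$tw'(t)/w(t)=2/\{1-h(t)^2\}.$$
So $h$ is non-increasing if and only if $w(e^x)$ is log-concave in $x$. If $w_\delta$ and $w_C$ belong to $g_\delta$ and $f_C$, then
$$w_C(e^x)=\int w_\delta(e^{x-s})\,e^{3s}k(s)ds.$$
A convolution of log-concave functions is log-concave, see Prékopa (1973). Also $w_\delta(t)\propto t^{a+2}$ on $[\delta,1]$. Therefore $f_C$ satisfies
$$\rho_\sigma\le1\text{ everywhere},\qquad h^2=a/(a+2)\text{ on }[\delta e^\eta,e^{-\eta}].\tag{B.3}$$

*6. Limits.* As $\delta,\eta\to0$, both $f_U$ with $p=\delta$ and $f_C$ converge in $L^1$ to the corresponding $g$. Hence $\psi_t$, $h(t)$ and $V(t)$ converge to those of $g$, locally uniformly on $t>0$.

## C Proof of Theorem 6.1

*1. Localise.* Replace $x_{in}$ by zero from the first $i$ at which $|x_{in}|>Ln^{-\epsilon}$ or $\sum_{j\le i}|x_{jn}|^2>L$. This preserves predictability. For large $L$ it changes nothing, except on an event of arbitrarily small probability. So we may assume
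$$\max_i(|x_{in}|+|g_{in}|)\le Cn^{-\epsilon},\qquad \sum_ig_{in}^2\le C.$$
The marks $\varepsilon_i^q$ are then bounded wherever $v_i(b,t)=1$. The density is bounded by $f(0)$.

*2. Grid points.* Take a grid of mesh $\mathrm O(1/n)$ for $(b,t)$, with polynomially many points and including $b=0$. At a grid point, $M_n(b,t)-M_n(0,t)$ has increments $\mathrm O(n^{-\epsilon})$ and total conditional variance $\mathrm O(n^{-\epsilon})$. Apply (A.1) with $x$ a large multiple of $\log n$. A union bound shows that the maximum over the grid is $\mathrm o_p(1)$.

*3. Between grid points.* Within distance $\mathrm O(1/n)$ of a grid point $(b,t)$, the indicator $v_i$ changes by at most
$$J_i=1\{\,||\varepsilon_i-x_{in}'b|-t|\le C/n\},\qquad \mathrm E_{i-1}J_i=\mathrm O(1/n).$$
The oscillation of $M_n$ there is thus at most
$$C\sum_i|g_{in}|(J_i-\mathrm E_{i-1}J_i)+2C\sum_i|g_{in}|\mathrm E_{i-1}J_i.$$
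The first sum is $\mathrm o_p(1)$ uniformly over the grid, by (A.1). The second is $\mathrm O(n^{-1/2})$. This proves the first claim.

*4. Equicontinuity.* The increment of $M_n(0,\cdot)$ over one of the $2^j$ dyadic subintervals of $[\ell,u]$ has conditional variance $\mathrm O(2^{-j})$. Apply (A.1) with $x=2j$. Outside an event of probability at most $\sum_{j\ge j_0}2^{j+1}e^{-2j}$, all increments at levels $j_0\le j\le\lceil\log_2n\rceil$ are bounded by $C\{(j2^{-j})^{1/2}+jn^{-\epsilon}\}$.

Sum these bounds over $j$ and use step 3 below the last level. Letting $n\to\infty$ and then $j_0\to\infty$ gives equicontinuity. Boundedness follows because $\mathrm EM_n(0,t)^2\le C$ for each $t$. ∎

## D Proofs in §3, §4 and §5

### D.1 Reduction to a monotone recursion

Write $b_m=N^{-1}(\widehat\beta_c^{(m)}-\beta)$ and $t_m=c\widehat\sigma_c^{(m)}$. Define
$$K_n(t)=\sum_ix_{in}\varepsilon_iv_i(0,t),\qquad W_n(t)=n^{-1/2}\sum_i(\varepsilon_i^2-\varsigma_t^2)v_i(0,t),$$
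$$T(t)=\frac{t\,h(t)}{h(c)},\qquad T_n(t)=\frac1{h(c)}\Big\{\frac{\sum_i\varepsilon_i^2v_i(0,t)}{\sum_iv_i(0,t)}\Big\}^{1/2}.$$
The function $T$ is continuously differentiable, with $T(c)=c$ and $T'(c)=\rho_\sigma(c)$. The function $T_n$ is non-decreasing, because raising $t$ adds larger terms to an average.

**Lemma D.1.** *Suppose the conditions of Theorem 3.1 hold. There are $0<\ell<c_0$ and $u>c_1$ such that $h(\ell)>h(c)>h(u)$ for all $c\in[c_0,c_1]$, and $\max_{[\ell,u]}\rho_\beta<1$. With probability tending to one, all iterates are defined and all $t_m$ lie in $[\ell,u]$. Uniformly in $m\ge0$ and $c\in[c_0,c_1]$, we have $b_m=\mathrm O_p(1)$ and*
$$b_{m+1}=\rho_\beta(t_m)b_m+\psi_{t_m}^{-1}\Sigma_n^{-1}K_n(t_m)+\mathrm o_p(1),\tag{D.1}$$
$$t_{m+1}=T_n(t_m)+\mathrm o_p(n^{-1/2}),\qquad \widehat\gamma_c^{(m)}=1-\psi_{t_m}+\mathrm o_p(1).\tag{D.2}$$
*Moreover, uniformly in $c$,*
$$n^{1/2}(t_0-c)=\mathrm o_p(1)+\frac c2\times\begin{cases}W_n(\infty)&\text{for Algorithm 2.1,}\\ \rho_\sigma(c)W_n(\infty)+W_n(c)/\tau_c&\text{for Algorithm 2.2.}\end{cases}\tag{D.3}$$

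**Proof.** *1. Choose the interval.* By Lemma A.1(a) there is $\ell<c_0$ with $\max_{[c_0,c_1]}h<h(\ell)<3^{-1/2}$. Then $f(\ell)<f(0)$, so $\rho_\beta<1$ on $[\ell,\infty)$. Take $u$ large.

*2. Expand the product moments.* Put $z=x_{in}'b$. By symmetry and continuity of $f$, uniformly in $t\in[\ell,u]$ as $z\to0$,
$$\mathrm E_{i-1}[\varepsilon_i^q\{v_i(b,t)-v_i(0,t)\}]=\{1-(-1)^q\}t^qf(t)z+\mathrm o(|z|).$$
Also $\sum_i|x_{in}|=\mathrm O_p(n^{1/2})$. So Theorem 6.1 gives, uniformly in $|b|\le B$ and $t\in[\ell,u]$,
$$\sum_i\varepsilon_i^qv_i(b,t)=\sum_i\varepsilon_i^qv_i(0,t)+\mathrm o_p(n^{1/2}),\qquad q=0,2,$$
$$\sum_ix_{in}\varepsilon_iv_i(b,t)=K_n(t)+2tf(t)\Sigma_nb+\mathrm o_p(1),$$
$$\sum_ix_{in}x_{in}'v_i(b,t)=\psi_t\Sigma_n+\mathrm o_p(1).$$
It also shows that $K_n$ and $W_n$ are bounded in probability and asymptotically equicontinuous. The analogous statements hold on each $\mathcal I_j$.

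*3. One step.* Insert these expansions in (2.2). The residual sum of squares differs from $\sum_i\varepsilon_i^2v_i(b,t)$ by $\mathrm O_p(1)$. This gives (D.1) and (D.2) for one step from any $(b,t)$ with $|b|\le B$ and $t\in[\ell,u]$, with uniform remainders.

*4. The start.* After the localisation in §C, the sum $\sum_ix_{in}\varepsilon_i$ has bounded variance, also on each half. So the least squares estimators of $\beta$ are tight. For Algorithm 2.1, (D.3) follows at once.

For Algorithm 2.2, $b_0=\mathrm O_p(1)$ by step 2. The errors $a_j=n^{1/2}(\widehat\sigma_j-1)$ are tight and satisfy $a_1+a_2=W_n(\infty)+\mathrm o_p(1)$. Step 2 and equicontinuity on each half give, for the starting indicators,
$$n^{-1/2}\sum_i(\varepsilon_i^2-\varsigma_c^2)v_i=W_n(c)+c(c^2-\varsigma_c^2)f(c)(a_1+a_2)+\mathrm o_p(1).$$
The coefficient of $a_1+a_2$ is $\tau_c\rho_\sigma(c)$. Multiplying by $c/(2\tau_c)$ gives (D.3).

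*5. Invariance.* Let $\bar\rho=\max_{[\ell,u]}\rho_\beta$. Choose $B$ so that, with probability arbitrarily close to one, $\sup_c|b_0|\le B$ and
$$\sup_t|\psi_t^{-1}\Sigma_n^{-1}K_n(t)|\le(1-\bar\rho)B/2.$$
The increasing map $T$ satisfies $T(\ell)>\ell$ and $T(u)<u$, with margins uniform in $c$. Also $T_n=T+\mathrm o_p(1)$ uniformly. So by step 3, apart from a further event of vanishing probability, one step maps $\{|b|\le B\}\times[\ell,u]$ into itself for every $c$. Hence step 3 applies to all $m$ simultaneously. ∎

We now identify the noise. For $s\le t\le\infty$, the variable $(\varepsilon_i^2-\varsigma_s^2)v_i(0,s)$ has mean zero, so
$$\mathrm{Cov}\{W_n(s),W_n(t)\}=\mathrm E\{(\varepsilon_i^2-\varsigma_s^2)(\varepsilon_i^2-\varsigma_t^2)v_i(0,s)\}=V(s).$$
Thus $W_n$ converges weakly to $W\circ V$ on $[\ell,u]$, jointly with its value at $\infty$. By the delta method,
$$\Delta_n(t)=n^{1/2}\{T_n(t)-t\}=n^{1/2}\{T(t)-t\}+Y_n(t),\tag{D.4}$$
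where $Y_n$ converges weakly to the continuous process $Y(t)=W\{V(t)\}/\{2h(c)\varsigma_t\psi_t\}$.

For a fixed $c$, the almost sure representation theorem allows us to assume that the following hold almost surely: $Y_n\to Y$ uniformly, $n^{1/2}(t_0-c)$ converges, all $t_m$ lie in $[\ell,u]$ for large $n$, and
$$r_n=n^{1/2}\sup_m|t_{m+1}-T_n(t_m)|\to0.$$
Write $\rho=\rho_\sigma(c)$. Since $Y(c)=cW\{V(c)\}/(2\tau_c)$, equations (D.3) and (D.4) give
$$\Delta_n(t_0)\to\xi'=\begin{cases}c\xi/2&\text{for Algorithm 2.1,}\\ \rho c\xi/2&\text{for Algorithm 2.2.}\end{cases}\tag{D.5}$$
In both cases $\xi'$ has the sign of $\xi$.

### D.2 Proofs in §3

**Proof of Theorem 3.1.** The first claim is in Lemma D.1.

Suppose $\rho_\sigma<1$ on $[c_0,c_1]$. Uniformly in $c$,
$$\Delta_n(c\pm Ln^{-1/2})=\pm\{\rho_\sigma(c)-1\}L+\mathrm O_p(1),$$
where the last term is bounded by $\sup_{c,t}|Y_n(t)|+\mathrm o(1)$. For large $L$, (D.3) and Lemma A.3(a) keep all $t_m$ within $Ln^{-1/2}$ of $c$, with probability close to one.

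Suppose instead that $\rho=\rho_\sigma(c)\ge1$ for some $c$. By induction, $n^{1/2}(t_m-c)$ has a limit $a_m$ for each fixed $m$, and $a_{m+1}=\rho a_m+Y(c)$. Hence $a_{m+1}-a_m=\rho^m\xi'$. So $|a_m|\to\infty$ almost surely, and tightness fails. ∎

**Proof of Theorem 3.2.** We show that, in the representation above,
$$\sup_{m\ge m_n}|t_m-c^*|\to0\quad\text{almost surely}.\tag{D.6}$$
Consider a path with $\xi>0$; the case $\xi<0$ is its mirror image. Note that $\ell<c^-\le c^+<u$.

*1. The iterates do not fall.* By (D.5) and Lemma A.3(a), for large $n$ all $t_m$ are at least $t_0$. Also $t_0\to c$.

*2. They do not pass $c^+$.* For each $\delta>0$ there is a point $s\in(c,c^++\delta)$, with $s\le u$, which pushes down. By (D.4), $\Delta_n(s)$ tends to $-\infty$ or to a negative number. So for large $n$ all $t_m$ are at most $s$. If $c^+=c$, this proves (D.6).

*3. They reach $c^+$.* Let $c<s<c^+$. By Lemma A.3(b), it suffices to show that $\liminf_n\inf_{[t_0,s]}\Delta_n>0$. Take $s_n\in[t_0,s]$ converging along a subsequence to $s_0\in[c,s]$. We need $\liminf\Delta_n(s_n)>0$. Note that $T(t)\ge t$ on $[c,s]$, so $\rho\ge1$.

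- If $s_0>c$, then $s_0$ pushes up by Lemma A.2. Either $T(s_0)>s_0$ and $\Delta_n(s_n)\to\infty$, or $\liminf\Delta_n(s_n)\ge Y(s_0)>0$.
- If $s_0=c$ and $\rho>1$, then $T(t)-t$ increases near $c$. So $\Delta_n(s_n)\ge\Delta_n(t_0)+\mathrm o(1)\to\xi'>0$.
- If $s_0=c$ and $\rho=1$, then $Y(c)=\xi'>0$. The term $n^{1/2}\{T(s_n)-s_n\}$ is non-negative when $s_n\ge c$. It is $\mathrm o(1)$ when $t_0\le s_n<c$, because $t_0-c=\mathrm O(n^{-1/2})$. So $\liminf\Delta_n(s_n)\ge\xi'$.

This proves (D.6). With (D.2), it gives the claims for the scale and the gauge.

*4. The regression estimator.* Suppose $\Sigma_n\to\Sigma$. The increments of $K_n$ are odd in $\varepsilon_i$ and those of $W_n$ are even, so they are conditionally uncorrelated. The conditional covariance of $K_n(s)$ and $K_n(t)$ is $\tau_{s\wedge t}\Sigma_n$, and the Lindeberg condition follows from Assumption 3.1(i, ii).

By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and Theorem 6.1, $(K_n,W_n)$ converges weakly to $(K,W\circ V)$. Here $K$ is a continuous centred Gaussian process with covariance $\tau_{s\wedge t}\Sigma$, independent of $W$. Include this convergence in the representation.

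Apply (D.6) with $m_n/2$ in place of $m_n$. Then (D.1) gives, uniformly in $m\ge m_n/2$,
$$b_{m+1}=\rho_\beta(c^*)b_m+\psi_{c^*}^{-1}\Sigma^{-1}K(c^*)+\mathrm o_p(1).$$
Since $\rho_\beta(c^*)\le\bar\rho<1$ and $\sup_m|b_m|=\mathrm O_p(1)$, summing the geometric series gives
$$b_{m_n}\to\{\psi_{c^*}-2c^*f(c^*)\}^{-1}\Sigma^{-1}K(c^*)$$
in probability. Conditioning on $W$ gives the stated law. ∎

**Proof of Corollary 3.3.** If $h(t)<h(c)$ for points $t>c$ arbitrarily close to $c$, then $c^+=c$. Otherwise $h\ge h(c)$ on a right neighbourhood of $c$, so $\rho\ge1$.

If $\rho>1$, all points just to the right of $c$ push up. If $\rho=1$, the same is true on $\{\xi>0\}=\{W(V(c))>0\}$, by continuity of $W$. In either case $c^*>c$ exactly when $\xi>0$, which has probability $1/2$. The left side is symmetric. ∎

**Proof of Corollary 3.4.** If $\underline c=\overline c$, then $c^*=c$. Otherwise $\rho=1$, and $\xi$ has the sign of $W\{V(c)\}$. Let $G$ be the last zero of $W$ before $V(c)$, and $D$ the first zero after it.

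Almost surely $W$ takes both signs immediately after $D$ and, by time inversion, immediately before $G$. Hence
$$V(c^*)=\max\{V(\underline c),G\}\ \text{ on }\{\xi<0\},\qquad V(c^*)=\min\{V(\overline c),D\}\ \text{ on }\{\xi>0\}.$$
By Lévy (1939) and time inversion, $G/V(c)$ and $V(c)/D$ each have the arcsine law. They are independent of the sign of $W\{V(c)\}$, by the symmetry $W\mapsto-W$.

Finally, while $t_m\in[\underline c,\overline c]$, equation (D.4) gives $|t_{m+1}-t_m|=\mathrm O_p(n^{-1/2})$ uniformly in $m$. So $\mathrm o(n^{1/2})$ steps move $t_m$ by $\mathrm o_p(1)$ when $c$ is interior. ∎

### D.3 Proofs in §4

**Proof of Theorem 4.1.** *1. Upper bounds.* On $\{\xi>0\}$ we have $\gamma^*\le\gamma$. This gives the bound in (a).

In (b), we use the first variable in Corollary 3.4. On $\{\xi<0\}$ we have $c^*\le c$ and $V(c^*)/V(c)\ge A$, where $A=G/V(c)$. By Lemma A.1(c),
$$\psi_{c^*}/\psi_c\ge\{V(c^*)/V(c)\}^{1/5}\ge A^{1/5}.$$
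Therefore
$$\mathrm E\gamma^*\le\tfrac12\gamma+\tfrac12\{1-(1-\gamma)\mathrm EA^{1/5}\}.$$
The beta integral gives $\mathrm EA^{1/5}=\Gamma(7/10)/\{\pi^{1/2}\Gamma(6/5)\}$, so the right side is $\gamma+\kappa(1-\gamma)$.

*2. Sharpness in (a).* Take $f_U$ with $p=\delta$ and $\gamma'<\gamma$, and let $\delta,\eta\to0$. The cut-off $c$ with nominal gauge $\gamma$ tends to a point of $(0,1)$, and $h(c)^2\to1/3$. By (B.2), $c^-\le2\delta$ and $c^+\ge e^{-\eta}$. For each $t>1$ the limit of $h(t)^2$ is below $1/3$, so $c^+\to1$.

Thus $\gamma^*\to1$ on $\{\xi<0\}$ and $\gamma^*\to\gamma'$ on $\{\xi>0\}$. So $\mathrm E\gamma^*\to(1+\gamma')/2$. Now let $\gamma'\uparrow\gamma$.

*3. Sharpness in (b).* Take $f_C$ with $\gamma'<\gamma$, and let $\delta,\eta\to0$. Again $c$ tends to a point of $(0,1)$. By (B.3), $h(c)^2=a/(a+2)<1/3$, so $f(c)<f(0)$. Also $\underline c\to0$. Since $h$ for $g$ is strictly decreasing beyond 1, we have $\overline c\to1$.

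In the limit, $\psi_t\propto t^a$ and $V(t)\propto t^{a+4}$ on $(0,1]$. By Corollary 3.4, the law of $1-\gamma^*$ tends to an equal mixture of
$$(1-\gamma)A^{a/(a+4)}\qquad\text{and}\qquad\min\{1-\gamma',\,(1-\gamma)A^{-a/(a+4)}\}.$$
Letting $\gamma'\uparrow\gamma$ and $a\uparrow1$ shows that the bound in step 1 is approached. ∎

**Proof of Theorem 4.2.** Take $f_U$ with $p=\delta$ and $\gamma'<\omega$. For small $\delta$ and $\eta$ we have $\psi_{2\delta}<\omega$ and $1-\psi_{\exp(-\eta)}<\omega$. So every cut-off with nominal gauge in $[\omega,1-\omega]$ lies in $(2\delta,e^{-\eta})$. By (B.2), $h$ is strictly increasing there. Hence $c^-\le2\delta$ and $c^+\ge e^{-\eta}$. Each sign of $\xi$ has probability $1/2$. ∎

### D.4 Proof in §5

**Proof of Theorem 5.1.** *1. Part (a).* Choose $\rho_1>\max(\rho,1)$ with $2\mu\log\rho_1<1$. Choose $\delta$ so that $0\le T'\le\rho_1$ on $[c-\delta,c+\delta]$. While the iterates stay in this interval,
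$$|t_{m+1}-c|\le\rho_1|t_m-c|+\mathrm O_p(n^{-1/2}),$$
uniformly in $m$. By induction, $\max_{m\le m_n}|t_m-c|=\mathrm O_p(n^{-1/2}\rho_1^{m_n})=\mathrm o_p(1)$.

*2. Part (b).* Choose $1<\rho_1<\rho_2<\rho$ with $2\mu\log\rho_1>1$. Choose a non-random $\delta$ so that $T'\ge\rho_2$ on $[c-\delta,c+\delta]\subset[\ell,u]$. Consider a path with $\xi>0$; the other case is symmetric.

By uniform continuity of $Y$ there is a constant $C$, depending on the path, such that for large $n$
$$|Y_n(t)-Y_n(t_0)|\le\xi'/4+C|t-t_0|\quad\text{for all }t\in[\ell,u].$$
Thus, for large $n$ and $t_0\le t_m\le c+\delta$, equations (D.4) and (D.5) give
$$n^{1/2}(t_{m+1}-t_0)\ge\rho_1n^{1/2}(t_m-t_0)+\xi'/2.$$
Since $n^{-1/2}\rho_1^{m_n}\to\infty$, the iterates pass $c+\delta$ before step $m_n$. They stay at or above it by Lemma A.3(a), because $\Delta_n(c+\delta)\to\infty$.

*3. Part (c).* If $\mu\le1/\log(9/4)$, then (a) applies to every $f$ and $c$, by Lemma A.1(b). If $\mu$ is larger, step 4 of §B gives a density and a cut-off with $2\mu\log\rho_\sigma(c)>1$. Then (b) applies. ∎
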